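# Variable Selection in Joint Mean and Covariance Models with Arbitrary Designs and Unbounded Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** We study variable selection in Gaussian joint mean and covariance models based on the modified Cholesky decomposition. There are $n$ independent subjects with at most $m$ measurements each, and $k$ of the $s$ candidate coefficients are nonzero. We show that a penalized $\rho$-estimator has total squared Hellinger risk at most $Ck\log(ems/k)$ for every design and every parameter value, where $C$ is an absolute constant. For bounded $m$ this is the rate of sparse linear regression with known variance, and it is optimal in the worst case over designs. The bound is stable under misspecification and contamination. A related procedure identifies the true model under a Hellinger separation condition, and has the oracle property under an additional leverage condition. The ordinary likelihood, with an $L_0$ penalty and a cap on the model size, attains the rate $k\{m+\log(ns)\}$ at its global maximum under one condition on the variance covariates. No efficient algorithm is claimed.

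## 1 Introduction

The joint models of Pourahmadi [18, 19] describe longitudinal data by three linked regressions: one for the means, one for the generalized autoregressive parameters and one for the log-innovation variances. Any explanatory variable may enter any of the three, so variable selection is a central problem. Kou and Pan [15] proposed a penalized likelihood and proved that one of its local maximizers has the oracle property of Fan and Li [10]. They assume a compact parameter space, bounded covariates, a nonsingular limiting information matrix, and $s^5/n\to0$. The applications that motivate them, however, have thousands of candidate variables and far fewer subjects.

In linear regression with known variance, prediction needs no such assumptions. Complexity-penalized least squares has risk of order $k\log(es/k)$ for every design and every coefficient vector [3]. It is not clear that anything similar holds for joint models. Variances depend exponentially on the covariates, so the covariance matrices can be arbitrarily ill-conditioned. Already in the simulation of [15], the log-innovation variances are normally distributed with variance 4.75. Moreover, the mean can interpolate a few responses while their variances collapse, making the likelihood unbounded.

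Existing theory excludes these situations. For independent responses, Sharpnack and Kolar [20] treat high-dimensional mean and variance models. Their results concern local minimizers, and require eigenvalue conditions, sparsity below $\sqrt n$, and subpolynomial bounds on the variances and their inverses. The oracle inequality of Gendre [11] uses two replicates and a known bound on the variance ratio. Kim and Zhang [14] obtain rates for a high-dimensional covariate-dependent Cholesky factor. They treat the mean as known and assume bounded variances, bounded eigenvalues and sparsity $o(n^{1/6})$.

The $\rho$-estimators of Baraud, Birgé and Sart [1, 2] do not need compactness. Their general risk bounds are a Vapnik–Chervonenkis (VC) dimension times a logarithm of $n$; see Chen [5] for one-parameter exponential families. For likelihoods like ours, the general VC bound of Karpinski and Macintyre [13] is quadratic both in the number of parameters and in the number of exponentials, here $m$.

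In this paper we show that the design-free rate of linear regression holds for joint models, up to an additive term $k\log m$. We use the estimator of [1], and our contribution is its analysis. This rests on three facts:

- In Cholesky coordinates, a subject's squared Hellinger distance is globally equivalent to a truncated Fisher quadratic form.
- Sums of such forms admit a covering bound that does not involve $n$.
- The likelihood ratio has a piecewise polynomial majorant of degree six that still rejects distant parameter values.

Section 2 gives the estimator, its risk bound and a lower bound. Section 3 deals with exact selection and the oracle property. Section 4 treats the ordinary penalized likelihood, and Sect. 5 is a discussion. Appendix A establishes the main deviation inequality, and Appendix B proves the theorems.

## 2 Variable Selection via Penalized Bounded Likelihood Ratios

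### 2.1 Joint Mean and Covariance Models

Subject $i=1,\dots,n$ has a response vector $y_i$ of length $m_i\le m$, and subjects are independent. Under the model, $y_i$ has law $P_{i,\theta}=N(\mu_i,\Sigma_i)$, where $T_i\Sigma_iT_i^T=D_i$. The matrix $T_i$ is unit lower triangular with entries $-\phi_{ijl}$ for $l<j$, and $D_i=\operatorname{diag}(\sigma_{ij}^2)$. We take

$$\mu_{ij}=x_{ij}^T\beta,\qquad \phi_{ijl}=z_{ijl}^T\gamma,\qquad \log\sigma_{ij}^2=h_{ij}^T\lambda. \tag{1}$$

The covariates are arbitrary fixed vectors of dimensions $p$, $q$ and $d$. The parameter $\theta=(\beta,\gamma,\lambda)$ ranges over all of $\mathbb R^s$, where $s=p+q+d$. We write $|\theta|_0$ for its number of nonzero components and $\Theta_S$ for the vectors supported in $S$. The log-likelihood and Fisher information of subject $i$ are $\ell_i(\theta)$ and $\mathcal I_i(\theta)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

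For two laws let $\operatorname{hel}^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Our loss is

$$H^2(\theta_0,\theta)=\sum_{i=1}^nH_i^2(\theta_0,\theta),\qquad H_i^2(\theta_0,\theta)=\operatorname{hel}^2(P_{i,\theta_0},P_{i,\theta}).$$

If the responses have arbitrary laws $P_i$, we put $H^2(P,\theta)=\sum_i\operatorname{hel}^2(P_i,P_{i,\theta})$. The loss has a direct meaning in terms of the coefficients.

**Proposition 1** *There are absolute constants $c_0\in(0,1]$ and $C$ such that, for every design, all $\theta_0,\theta$ and $v=\theta-\theta_0$,*

$$c_0\min\{1,v^T\mathcal I_i(\theta_0)v\}\le H_i^2(\theta_0,\theta)\le C\min\{1,v^T\mathcal I_i(\theta_0)v\}. \tag{2}$$

Thus $H^2$ measures the errors in all three regressions on their efficient scales, with each subject contributing at most one. In particular, the mean error is measured in the generalized least squares norm of the true covariance. Some truncation is natural, because a design may give a single observation its own mean and its own variance.

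### 2.2 The Estimator

Suppose that one variance covariate is the indicator of the first observation, and that $x_{11}\ne0$. One mean coefficient can fit $y_{11}$ exactly while its variance tends to zero. The likelihood is then unbounded on a two-parameter submodel. A bounded penalty, such as SCAD or hard thresholding, does not repair this.

Following Baraud and Birgé [1], we bound each subject's contribution to the log-likelihood ratio:

$$\Psi(\theta,\theta')=\sum_{i=1}^n\tanh\frac{\ell_i(\theta')-\ell_i(\theta)}4 .$$

Let $L(k)=k\log(ems/k)$, with $L(0)=0$, and let $\operatorname{pen}(\theta)=\kappa L(|\theta|_0)$. Define

$$\Upsilon(\theta)=\sup_{\theta'}\{\Psi(\theta,\theta')-\operatorname{pen}(\theta')\}+\operatorname{pen}(\theta).$$

The estimator $\hat\theta$ is any measurable choice with $\Upsilon(\hat\theta)\le\inf\Upsilon+1$. It exists because $0\le\Upsilon<\infty$. If $\tanh$ were replaced by the identity, minimizing $\Upsilon$ would be penalized maximum likelihood.

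### 2.3 Finite Sample Properties

**Theorem 1** *There are absolute constants $\kappa_0$ and $C$ such that the following holds for $\kappa\ge\kappa_0$, all $n,m,s$ and every design. Let the $y_i$ be independent with arbitrary laws $P_i$. Suppose that the records of at most $n_0$ subjects are then altered in any way before $\hat\theta$ is computed. For $t\ge1$, with probability at least $1-2e^{-t}$,*

$$H^2(P,\hat\theta)+\operatorname{pen}(\hat\theta)\le C\Big[\inf_{\theta\in\mathbb R^s}\{H^2(P,\theta)+\operatorname{pen}(\theta)\}+n_0+t\Big]. \tag{3}$$

*In particular, if model (1) holds with $|\theta_0|_0=k\ge1$ and $n_0=0$, then*

$$E\,H^2(\theta_0,\hat\theta)\le C\kappa\,k\log(ems/k). \tag{4}$$

The average loss per subject therefore vanishes whenever $k\log(ems/k)=o(n)$. The covariates may be unbounded or collinear, the autoregressions may be explosive, and the variance ratios are unrestricted. The tuning constant does not depend on any unknown quantity.

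**Theorem 2** *For all $n,p,q,d$, $m\ge2$ and $1\le k\le s$, there is a design for which every estimator $\bar\theta$ satisfies*

$$\sup_{|\theta_0|_0\le k}E_{\theta_0}H^2(\theta_0,\bar\theta)\ge c\min\{n,\;k\log(es/k)\}.$$

Since $H^2\le n$, the two theorems determine the minimax risk over the worst design, up to constants, when $m$ is bounded. The same is true when $m$ is at most a fixed power of $es/k$.

## 3 Exact Selection and the Oracle Property

From now on model (1) holds without contamination. The true parameter $\theta_0$ has support $S_0$ of size $k\ge1$.

### 3.1 Identifying the True Model

For $t\ge1$ put

$$q_t(S,\theta')=\kappa\{|S|\log(em)+|\operatorname{supp}\theta'\setminus S|\log(ems)+t\}.$$

Call $S$ *accepted* if some $\theta\in\Theta_S$ satisfies $\Psi(\theta,\theta')\le q_t(S,\theta')$ for every $\theta'$. Let $\hat S$ be a smallest accepted set and $\tilde\theta$ a corresponding $\theta$. If no set is accepted, take $\hat S=\emptyset$ and $\tilde\theta=0$.

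**Theorem 3** *(a) Let $\kappa\ge\kappa_0$. Suppose that every $S\ne S_0$ with $|S|\le k$ satisfies*

$$\inf_{\theta\in\Theta_S}H^2(\theta_0,\theta)>8\kappa\{k\log(em)+|S_0\setminus S|\log(ems)+t\}. \tag{5}$$

*Then, with probability at least $1-e^{-t}$, we have $\hat S=S_0$ and $H^2(\theta_0,\tilde\theta)\le8\kappa\{k\log(em)+t\}$.*

*(b) For each odd $k\ge3$ there are a design with $m=1$, $s=k+1$ and a family of parameters with the following properties. Each member has $k$ nonzero components and satisfies $\inf_{\Theta_S}H^2(\theta_0,\cdot)\ge ck|S_0\setminus S|$ for all $S$. Every selection rule errs with probability at least $1/3$ at some member.*

Hellinger separation was used for selection by Shen, Pan and Zhu [21]. Part (b) shows that in joint models a separation of order $\log s$ per omitted variable is not enough. A term of order $k$ is needed in general, because variation in the mean coefficients can imitate a variance effect.

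### 3.2 Asymptotic Normality

Let $\check\theta$ be obtained from $\tilde\theta$ by one Fisher scoring step in the model $\hat S$. All quantities may now depend on $n$. Let $\mathcal I_i^{(1)}$ be the $S_0$ block of $\mathcal I_i(\theta_0)$, and suppose that $\mathcal I^{(1)}=\sum_i\mathcal I_i^{(1)}$ is nonsingular. The largest subject leverage is

$$\eta_n=\max_i\lambda_{\max}\{(\mathcal I^{(1)})^{-1}\mathcal I_i^{(1)}\}.$$

**Theorem 4** *Fix $\kappa\ge\kappa_0$. Suppose that (5) holds with $t=t_n\to\infty$, and that $\eta_n\{k\log(em)+t_n\}^2\to0$. Then $\check\theta$ vanishes outside $S_0$ with probability tending to one, and for any unit vectors $a_n$,*

$$a_n^T(\mathcal I^{(1)})^{1/2}(\check\theta-\theta_0)_{S_0}\to N(0,1)\quad\text{in distribution.}$$

For comparison with [15], suppose that $m$, the covariates and the eigenvalues of $\Sigma_i^{\pm1}$ are bounded. Suppose also that $\sum_iv^T\mathcal I_i(\theta_0)v\gtrsim n|v|^2$ for $2k$-sparse $v$. For such $v$ we have $v^T\mathcal I_iv\lesssim k|v|^2$. Hence $\eta_n\lesssim k/n$, and (2) gives $H^2\gtrsim\min(n|v|^2,n/k)$. With a slowly growing $t_n$, Theorem 4 then applies whenever

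$$k^3+k^2\log s=o(n),\qquad \min_{j\in S_0}\theta_{0j}^2\gg(k+\log s)/n.$$

## 4 The Ordinary Penalized Likelihood

The example in Sect. 2.2 shows that the ordinary likelihood needs some condition. It suffices that no sparse contrast of the log-variances be concentrated on a few subjects. Put

$$G_i(\lambda)=\sum_j\log\cosh(h_{ij}^T\lambda/2),\qquad \nu=\log(emns).$$

**Theorem 5** *There is an absolute constant $\kappa_1$ with the following property. Let $\bar k\ge k$, $K=\lceil\kappa_1\bar k\nu\rceil$ and $\tau\ge\kappa_1(m+\nu)$. Suppose that*

$$\sum_{i\in J}G_i(\lambda)\le\frac1{50}\sum_{i=1}^nG_i(\lambda)\quad\text{whenever }|J|\le K,\ |\lambda|_0\le2\bar k. \tag{6}$$

*Then, with probability at least $1-1/n$, the function $Q(\theta)=\sum_i\ell_i(\theta)-\tau|\theta|_0$ is bounded above on $\{|\theta|_0\le\bar k\}$, and every $\theta$ in this set with $Q(\theta)\ge Q(\theta_0)-1$ satisfies*

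$$H^2(\theta_0,\theta)\le8\tau k+4 .$$

This covers every global maximizer over that set. Nothing is assumed about the mean covariates, the autoregressive covariates or the magnitude of $\theta_0$. If all subjects share the same variance design, as with polynomials in time in a balanced study, then (6) holds as soon as $n\ge50K$.

## 5 Discussion

For a bounded number of measurements, selecting and estimating a joint mean and covariance model has the same worst-case risk as sparse linear regression. Compactness and conditioning play no role in this statement. The ordinary likelihood shares most of this robustness once (6) rules out collapsing variances.

The results have three limitations. First, the constants have not been optimized and do not provide practical tuning values. Second, the estimators involve a global search. Even in sparse linear regression, Zhang, Wainwright and Jordan [22] give complexity-theoretic evidence against polynomial-time sparse estimators that are optimal for all designs. Third, we do not know whether the term $k\log m$ in (4) can be removed.

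## Appendix A: A Design-Free Deviation Inequality

We use four standard facts; see [4] for (F1), (F2) and (F4), and Goldberg and Jerrum [12] for the form (F3) of Warren's theorem. Here $\|\cdot\|_{\psi_1}$ is the subexponential norm.

**(F1)** A polynomial $Y$ of degree at most two in a standard normal vector satisfies $\|Y\|_{\psi_1}\le C\|Y\|_{L^2}$.

**(F2)** A sum of independent centred variables with $\psi_1$ norms $a_i$ exceeds $C(|a|_2\sqrt x+|a|_\infty x)$ with probability at most $e^{-x}$.

**(F3)** Any $N\ge D$ real polynomials of degree at most $g$ in $D$ variables have at most $(8egN/D)^D$ sign vectors in $\{-1,0,1\}^N$.

**(F4)** Suppose that a class of tuples $(g_i)$ of $[0,1]$-valued functions, evaluated at no more than $r$ independent observations, always takes at most $\Pi$ value vectors. Then $\sup\sum_i(g_i-Eg_i)\le C\sqrt{r(\log\Pi+x)}$ with probability at least $1-e^{-x}$.

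### A.1 One Subject

Fix $\theta_0$ and drop the subject index. Under $\theta_0$, the vector $\varepsilon=D_0^{-1/2}T_0(y-\mu_0)$ is standard normal. For $\theta=\theta_0+v$ define $w=(b,B,u)$ by

$$b=D_0^{-1/2}T_0(\mu-\mu_0),\quad B=D_0^{-1/2}(T_0-T)T_0^{-1}D_0^{1/2},\quad u_j=h_j^T(\lambda-\lambda_0).$$

The map $v\mapsto w$ is linear, and $B$ is strictly lower triangular. With $a=(I-B)(\varepsilon-b)$, the log-likelihood ratio of $\theta$ to $\theta_0$ is

$$\ell_w=-\tfrac12\sum_j\big(u_j+e^{-u_j}a_j^2-\varepsilon_j^2\big). \tag{7}$$

Its derivative at zero in the direction $w$ is $\varepsilon^Tb+\varepsilon^TB\varepsilon+\frac12\sum_ju_j(\varepsilon_j^2-1)$. Therefore

$$v^T\mathcal I(\theta_0)v=|w|^2:=|b|^2+\|B\|_F^2+|u|^2/2 .$$

Put $M=\operatorname{diag}(e^{-u_j/2})(I-B)$ and $\Omega=M^TM$, with eigenvalues $\omega_j$. Under $\theta$ we have $\varepsilon\sim N(b,\Omega^{-1})$. Let $\Delta=-\log Ee^{\ell_w/2}$, so that the squared Hellinger distance is $1-e^{-\Delta}$. Expectations are taken under $\theta_0$.

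**Lemma 1** *For each $R>0$ there is a constant $C_R$, depending only on $R$, with the following properties.*

*(a) If $\min(\Delta,|w|)\le R$, then $\|M\|,\|M^{-1}\|\le C_R$ and $C_R^{-1}|w|^2\le\Delta\le C_R|w|^2$.*

*(b) On $\{|w|\le R\}$, the first three derivatives of $w\mapsto\ell_w$ are bounded by $C_R$ in $\psi_1$ norm.*

Dimension-free comparisons of Gaussian laws go back at least to [9]. What matters here is that $w$ is linear in $\theta$.

*Proof* Let $\mathcal K=-E\ell_w$. Gaussian integration gives

$$\Delta=\tfrac12\sum_j\log\cosh(\tfrac12\log\omega_j)+\tfrac14b^T(I+\Omega^{-1})^{-1}b,$$

$$\begin{aligned}2\mathcal K&=\sum_j(\omega_j-1-\log\omega_j)+b^T\Omega b\\&=\sum_j(e^{-u_j}-1+u_j)+\sum_{j,l}e^{-u_j}B_{jl}^2+b^T\Omega b.\end{aligned}$$

Jensen's inequality gives $\Delta\le\mathcal K/2$. If $|w|\le R$, then $\|M\|\le C_R$, and the last expression yields $\Delta\le C_R|w|^2$.

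If $\Delta\le R$, then all $\omega_j^{\pm1}\le C_R$, and the first expression for $\mathcal K$ yields $\mathcal K\le C_R\Delta$. The second expression then bounds every $|u_j|$, and hence gives $|w|^2\le C_R\Delta$. Together the two implications prove (a).

For (b), write

$$\ell_w=-\mathcal K-\tfrac12\{\varepsilon^T(\Omega-I)\varepsilon-\operatorname{tr}(\Omega-I)\}+b^T\Omega\varepsilon .$$

On $\{|w|\le R\}$, the matrix $M-I$ and its first three derivatives are bounded in Frobenius norm. The same follows for $\Omega-I$, for $\Omega b$ and, by its second expression, for $\mathcal K$. Now apply (F1). ∎

*Proof of Proposition 1* If $\min(\Delta,|w|)\le1$, apply Lemma 1(a). Otherwise $\min(1,|w|^2)=1$ and $1-e^{-\Delta}\in[1-e^{-1},1]$. ∎

**Lemma 2** *For each $\eta\in(0,1)$ there are $R\ge2$ and a piecewise linear function $\xi$ with three pieces, depending only on $\eta$, such that*

$$\tilde\ell_w=-\tfrac12\sum_j\{u_j+\xi(u_j)^2a_j^2-\varepsilon_j^2\}$$

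*satisfies $\tilde\ell_w\ge\ell_w$ for all $w$, and $\Pr(\tilde\ell_w\ge-4)\le\eta$ whenever $|w|\ge R$.*

*Proof* For a constant $U\ge2$ to be chosen, let $\xi(u)=\max(1-u/2,e^{-U/2})$ if $u\le U$, and $\xi(u)=0$ otherwise. Then $(1-u/2)_+\le\xi(u)\le e^{-u/2}$, so $\tilde\ell_w\ge\ell_w$. Put

$$N=\operatorname{diag}\{\xi(u_j)\}(I-B)-I,\qquad f=(I+N)b,\qquad A^2=\|N\|_F^2+|f|^2 .$$

Also put $e_j=u_j+2\{\xi(u_j)-1\}\ge0$ and $e_*=\sum_je_j$. Expanding the square gives

$$-2\tilde\ell_w=e_*+|N\varepsilon-f|^2+2W,\qquad W=\varepsilon^T(N\varepsilon-f)-\operatorname{tr}N .$$

Here $EW=0$ and $EW^2\le2A^2$.

Every scalar normal variable $Z$ satisfies $Ee^{-xZ^2}\le(1+2xEZ^2)^{-1/2}$ for $x>0$. The singular value decomposition of $N$ therefore gives $Ee^{-x|N\varepsilon-f|^2}\le(1+2xA^2)^{-1/2}$. By the inequalities of Markov and Chebyshev, with probability at least $1-\eta$,

$$-2\tilde\ell_w\ge e_*+\eta^2A^2/16-4A/\sqrt\eta .$$

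Choose $U=U(\eta)$ so that the right side exceeds 8 whenever $e_*+A>U-2$.

It remains to bound $|w|$ when $e_*+A\le U-2$. In that case $u_j\le e_j+2\le U$, so $\xi(u_j)\ge e^{-U/2}$. Consequently

$$|u|\le e_*+2A,\qquad\|B\|_F\le e^{U/2}A,\qquad|(I-B)b|\le e^{U/2}A .$$

Lemma 1(a), applied to $(0,B,0)$, bounds $\|(I-B)^{-1}\|$. Hence $|w|<R$ for some $R=R(\eta)$. ∎

### A.2 A Covering Bound

Let $V\subset\mathbb R^s$ be a subspace of dimension $D\ge1$. Write $\|v\|_i^2=v^T\mathcal I_i(\theta_0)v$ and

$$\varrho(v)=\sum_i\min(1,\|v\|_i^2),\qquad V_r=\{v\in V:\varrho(v)\le r\}.$$

The set $V_r$ need not be totally bounded in Hellinger distance. We therefore identify, for each subject, all points that are far from zero. For $R_1\ge1$ let $n_i(v)=(R_1-\|v\|_i)_+$ and

$$\delta_i(v,v')=\min\{\|v-v'\|_i,\;n_i(v)+n_i(v')\},\qquad\delta^2=\sum_i\delta_i^2 .$$

Since $n_i$ is 1-Lipschitz for $\|\cdot\|_i$, each $\delta_i$ is a pseudometric and $|n_i(v)-n_i(v')|\le\delta_i(v,v')$.

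**Lemma 3** *For $r\ge D$ and $0<\epsilon\le1$, the set $V_r$ contains a $\delta$-net of radius $\epsilon\sqrt r$ with at most $\{CR_1^3r/(D\epsilon^3)\}^D$ points.*

The proof combines random subsampling, in the spirit of Clarkson and Shor [6], with the link between Gaussian small balls and entropy [16]. The nets built for truncated quadratic losses in [7] depend on $n$.

*Proof* Identify $V$ with $\mathbb R^D$, and let $A_i$ be the matrix of $\|\cdot\|_i^2$. Take a finite subset of $V_r$ whose mutual distances exceed $\epsilon\sqrt r$. Choose a positive definite $A_0$ with $v^TA_0v\le r$ on this subset. Put $A_J=A_0+\sum_{i\in J}A_i$ and

$$\Gamma=16R_1^3/\epsilon^2,\quad\sigma_0^2=\epsilon^2r/(16D),\quad\sigma_1^2=\Gamma^2r/D,\quad\alpha=D/(r+D).$$

Let $J$ contain each subject independently with probability $\alpha$, and let $\Pi$ be the mixture over $J$ of the laws $N(0,\sigma_1^2A_J^{-1})$. We bound from below the $\Pi$-mass of the ball $\mathcal B$ of radius $\epsilon\sqrt r/2$ around each chosen point $v$.

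Let $F=\{i:\|v\|_i>\Gamma\}$ and $A=A_{F^c}$. Then $|F|\le r$ and $v^TAv\le2\Gamma^2r$.

*Step 1.* Let $g\sim N(0,\sigma_0^2A^{-1})$. Then $E\sum_{i\notin F}\|g\|_i^2\le\sigma_0^2D=\epsilon^2r/16$.

For $i\in F$ we have $\|v+g\|_i\ge|\,\|v\|_i+Z|$, where $Z=v^TA_ig/\|v\|_i$ is centred normal. A centred normal density is at most $1/(4|x|)$ at $x$. Hence $\Pr(\|v+g\|_i<R_1)\le R_1/\Gamma$, and $E\delta_i^2(v,v+g)\le R_1^3/\Gamma$.

Thus $E\delta^2(v,v+g)\le\epsilon^2r/8$, and so $\Pr(v+g\in\mathcal B)\ge1/2$.

*Step 2.* Since $\sigma_1^2\ge2\sigma_0^2$, the density ratio of $N(0,\sigma_1^2A^{-1})$ to $N(v,\sigma_0^2A^{-1})$ is everywhere at least

$$(\sigma_0/\sigma_1)^D\exp(-v^TAv/\sigma_1^2)\ge\{\epsilon^3/(64e^2R_1^3)\}^D .$$

*Step 3.* The event $J\cap F=\emptyset$ has probability at least $(1-\alpha)^r\ge e^{-D}$. On this event $A_J\preceq A$. The density ratio of $N(0,\sigma_1^2A_J^{-1})$ to $N(0,\sigma_1^2A^{-1})$ is then at least $(\det A_J/\det A)^{1/2}\ge\det A_J/\det A$.

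Write each $A_i$ as a sum of positive semidefinite rank-one matrices, and expand $\det A$ by the Cauchy–Binet formula. Every term is nonnegative and involves at most $D$ subjects. Therefore $E(\det A_J\mid J\cap F=\emptyset)\ge\alpha^D\det A$, and

$$\Pi\ge(\alpha/e)^D\,N(0,\sigma_1^2A^{-1}).$$

The three steps give $\Pi(\mathcal B)\ge\{cD\epsilon^3/(R_1^3r)\}^D$. The balls are disjoint, so their number is bounded as claimed. A maximal separated set is a net. ∎

### A.3 The Inequality

**Lemma 4** *Let $V$ be a subspace of dimension $D$, and let $t\ge0$. Under $\theta_0$, with probability at least $1-e^{-t}$, all $\theta\in\theta_0+V$ satisfy*

$$\Psi(\theta_0,\theta)\le-\tfrac14H^2(\theta_0,\theta)+C\{D\log(em)+t\}. \tag{8}$$

*Proof* The case $D=0$ is trivial. Take $\eta=c_0/40$, with $R$ from Lemma 2 and $R_1=R+1$. Let $w_i(v)$ be the standardized parameter of subject $i$, and let $\psi_i(v)=\tanh(\ell_{w_i(v)}/4)$. Since $\tanh(x/4)\le(e^{x/2}-1)/2$, we have $E\psi_i\le-H_i^2/2$. Define

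$$\chi_i=\min\{1,n_i(v)\},\qquad f_i=\chi_i(\psi_i-E\psi_i),\qquad g_i=1\{\|v\|_i\ge R,\ \tilde\ell_{w_i(v)}\ge-4\}.$$

If $\chi_i<1$, then $\|v\|_i>R$, so $\psi_i\le-\frac12+\frac32g_i$. Splitting $\psi_i=\chi_i\psi_i+(1-\chi_i)\psi_i$ gives

$$\Psi(\theta_0,\theta_0+v)\le-\tfrac12H^2+\sum_if_i(v)+\tfrac32\sum_ig_i(v). \tag{9}$$

Fix an integer $r\ge D$, and put $y=D\log(emr/D)+t$. We bound the two sums on $V_r$.

*The first sum.* We claim that $\|f_i(v)-f_i(v')\|_{\psi_1}\le C\delta_i(v,v')$. The inequality $|f_i|\le2n_i$ gives the bound $C\{n_i(v)+n_i(v')\}$. It also gives the bound $C\|v-v'\|_i$ if either point has $n_i=0$. Otherwise both points have norm below $R_1$, and that bound follows from Lemma 1(b).

Suppose $\delta(v,v')\le\sigma$, and put $z=(\sigma^2/x)^{1/3}$. At most $\sigma^2/z^2$ subjects have $\delta_i>z$, and each of their increments is at most 4. Applying (F2) to the other subjects gives, with probability at least $1-e^{-x}$,

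$$\sum_i\{f_i(v)-f_i(v')\}\le C\{\sigma\sqrt x+(\sigma x)^{2/3}\}.$$

Chain through the nets of Lemma 3 with $\epsilon=2^{-j}$, $j\ge0$. Start at zero, where $f_i=0$, and note that $\delta(v,0)\le2R_1\sqrt r$ on $V_r$. The links at level $j$ have length at most $C2^{-j}\sqrt r$, and there are at most $e^{C(j+1)y}$ of them. Use $x=C'(j+1)y$ at that level. The chains converge because each $f_i$ is continuous for $\delta_i$. Summing over $j$, with probability at least $1-e^{-2y}$,

$$\sup_{V_r}\sum_if_i\le C(\sqrt{ry}+r^{1/3}y^{2/3}). \tag{10}$$

*The second sum.* Take a net of radius $\sqrt{\eta r}$. To each net point $v'$ attach $J=\{i:\|v'\|_i\ge1\}$, so that $|J|\le r$. If $\|v\|_i\ge R$ and $i\notin J$, then $\delta_i(v,v')\ge1$. Thus, when $v$ is within the net radius of $v'$, at most $\eta r$ subjects outside $J$ have $g_i(v)=1$.

For fixed $J$, the breakpoints of $\xi$ define at most $2mr$ hyperplanes in $V$. On each cell of this arrangement, $(g_i)_{i\in J}$ is determined by the signs of at most $2r$ polynomials of degree at most six. By (F3), there are at most $(Cmr/D)^{2D}$ value vectors in all. Also $Eg_i\le\eta$ by Lemma 2. By (F4) and a union bound over the net, with probability at least $1-e^{-2y}$,

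$$\sup_{V_r}\sum_ig_i\le2\eta r+C\sqrt{ry}. \tag{11}$$

*Conclusion.* By (10), (11) and Young's inequality, the last two terms of (9) total at most

$$4\eta r+Cy\le5\eta r+C'\{D\log(em)+t\}.$$

Apply this with $r=2^lD$ for all $l\ge0$. The failure probabilities sum to less than $e^{-t}$. Each $v$ belongs to one of these sets $V_r$ with $r\le D+2\varrho(v)$. Finally, $10\eta\varrho(v)\le H^2/4$ by (2). ∎

## Appendix B: Proofs of Theorems

***Proof of Theorem 1*** Fix any $\theta_0$, with support $S_0$, and first suppose that it generates the data. For each $S$, apply Lemma 4 to $\Theta_{S\cup S_0}$ with $t+2L(|S|)+1$ in place of $t$. We have $\binom sj\le e^{L(j)}$ and $L(j)\ge j\log(em)$. Hence, with probability at least $1-e^{-t}$, all $\theta$ satisfy

$$\Psi(\theta_0,\theta)\le-\tfrac14H^2(\theta_0,\theta)+C_1\{L(|\theta|_0)+L(|\theta_0|_0)+t\}. \tag{12}$$

We transfer this to the laws $P_i$. Let $p_i$ and $p_{0i}$ be densities of $P_i$ and $P_{i,\theta_0}$. Let $\zeta_i$ be their squared Hellinger distance, and $\zeta=\sum_i\zeta_i$. Define the probability density

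$$p_i^*=\min(p_i,4p_{0i})+\alpha_ip_{0i},\qquad\alpha_i=\int(p_i-4p_{0i})_+ .$$

On $\{p_i>4p_{0i}\}$ we have $p_i\le4(\sqrt{p_i}-\sqrt{p_{0i}})^2$. The total variation distance between $p_i$ and $p_i^*$ is therefore at most $\alpha_i\le8\zeta_i$. Moreover, $(x-1)^2\le9(\sqrt x-1)^2$ on $[0,4]$, so

$$\chi^2(p_i^*,p_{0i})=\operatorname{Var}_{p_{0i}}\{\min(p_i/p_{0i},4)\}\le18\zeta_i .$$

Use (12) with $2t+18\zeta$ in place of $t$. By the Cauchy–Schwarz inequality, it fails under $\prod_ip_i^*$ with probability at most $e^{-t}$. Couple $p_i$ and $p_i^*$ optimally, independently over subjects. By Chernoff's bound, more than $16\zeta+t$ subjects differ with probability at most $e^{-t}$.

Changing one record changes $\Psi$ by at most 2. So, for $\kappa\ge2C_1$, with probability at least $1-2e^{-t}$ the observed data satisfy, for all $\theta$,

$$\Psi(\theta_0,\theta)\le-\tfrac14H^2(\theta_0,\theta)+\tfrac12\operatorname{pen}(\theta)+\Xi,\qquad\Xi=\tfrac12\operatorname{pen}(\theta_0)+C(\zeta+n_0+t).$$

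This gives $\Upsilon(\theta_0)\le\Xi+\operatorname{pen}(\theta_0)$. Taking $\theta'=\theta_0$ in the definition of $\Upsilon(\hat\theta)$ and using the antisymmetry of $\Psi$, we also get

$$\Upsilon(\hat\theta)\ge\tfrac14H^2(\theta_0,\hat\theta)+\tfrac12\operatorname{pen}(\hat\theta)-\Xi-\operatorname{pen}(\theta_0).$$

Combine these with $\Upsilon(\hat\theta)\le\Upsilon(\theta_0)+1$ and $H^2(P,\hat\theta)\le2\zeta+2H^2(\theta_0,\hat\theta)$. Choosing $\theta_0$ within one of the infimum proves (3). Integration over $t$ gives (4). ∎

***Proof of Theorem 2*** One of the three blocks has $s'\ge s/3$ coefficients. Give subject $i$ a covariate $g_i\in\{-1,1\}^{s'}$ in this block at the second measurement, and set all other covariates to zero. Identify $\theta$ with this block and put $x=g_i^T\theta$. The Kullback–Leibler divergence of $P_{i,\theta}$ from $P_{i,0}$ is $x^2/2$ or $(e^x-1-x)/2$. By (2),

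$$H_i^2(\theta,\theta')\ge c\min[1,\{g_i^T(\theta-\theta')\}^2].$$

Let $\vartheta=\min\{n,k\log(es/k)\}$. If $\vartheta$ is below a large absolute constant, the two-point bound for $0$ and $n^{-1/2}(1,0,\dots,0)$ suffices.

Otherwise, the Varshamov–Gilbert bounds [17, Lemmas 4.7 and 4.10] provide $M$ unit vectors, each $k$-sparse, with mutual distances at least $1/2$ and $c\vartheta\le\log M\le n/1200$. Multiply them by $a$, where $a^2=c_1(\log M)/n$ and $c_1$ is small.

Draw the $g_i$ uniformly at random. By the Paley–Zygmund and Hoeffding inequalities, a given pair has $H^2\ge cna^2$ except with probability $e^{-n/288}$. The total divergence from $\theta=0$, averaged over the $M$ points, has expectation at most $na^2$. Hence some design separates all pairs and has average divergence at most $4c_1\log M$. Fano's inequality completes the proof. ∎

***Proof of Theorem 3*** (a) For each $A\subset S_0^c$, apply Lemma 4 to $\Theta_{S_0\cup A}$ with $t+|A|\log s+1$ in place of $t$. Since $\sum_As^{-|A|}\le e$, with probability at least $1-e^{-t}$ all $\theta$ satisfy

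$$\Psi(\theta_0,\theta)\le-\tfrac14H^2(\theta_0,\theta)+q_t(S_0,\theta).$$

On this event $S_0$ is accepted. If a set $S$ with $|S|\le k$ is accepted through $\theta$, then

$$\tfrac14H^2(\theta_0,\theta)\le q_t(S,\theta_0)+q_t(S_0,\theta)\le2\kappa\{k\log(em)+|S_0\setminus S|\log(ems)+t\},$$

because $|S\setminus S_0|\le|S_0\setminus S|$. By (5), $S=S_0$. The same display then gives the error bound.

(b) Let $k=2g+1$, $p=2g$, $q=0$ and $d=2$, and let $\Lambda$ be large. Subject $l\le2g$ has the $l$th unit vector as its mean covariate. Its variance covariate is $(1,0)$ if $l\le g$ and $(0,1)$ otherwise. For each $l$, add $k$ further subjects whose mean covariate is $\Lambda^{-1/2}$ times the $l$th unit vector and whose variance covariate is zero.

Under the first prior, $\lambda=(\log2,0)$, $\beta_l=\Lambda$ for $l\le g$, and the remaining $\beta_l$ are independent $N(\Lambda,1)$. The second prior exchanges the two halves, so its parameters have a different support. Under either prior, the first $2g$ responses are independent $N(\Lambda,2)$. The remaining means differ from $\sqrt\Lambda$ by $O_p(\Lambda^{-1/2})$. The total variation distance between the two mixtures therefore tends to zero as $\Lambda\to\infty$. This remains true after conditioning on $\min_l\beta_l\ge\Lambda/2$, which proves the error bound.

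On that event, omitting $\beta_l$ costs at least $c$ in each of its $k$ additional subjects. Omitting the active variance coefficient costs at least $c$ in each of $g$ subjects, whatever their fitted means. These groups are disjoint, which gives the separation. ∎

***Proof of Theorem 4*** Work on the event of Theorem 3(a), in linear coordinates on $\Theta_{S_0}$ for which $\mathcal I^{(1)}$ is the identity. Put $r=k\log(em)+t_n$. In this proof constants may depend on $\kappa$.

We have $\sum_i\|v\|_i^2=|v|^2$ and $\|v\|_i^2\le\eta_n|v|^2$, so $\varrho(v)\ge\min(|v|^2,1/\eta_n)$. Since $\eta_nr\to0$, Theorem 3(a) and (2) show that $\tilde v=\tilde\theta-\theta_0$ eventually lies in the ball $|v|^2\le Cr$. On this ball all $\|v\|_i\le C\sqrt{\eta_nr}\to0$.

Let $U(v)=\sum_iU_i(v)$ be the score at $\theta_0+v$. For $|a|\le1$ put $Z_i(a,v)=a^T\{U_i(v)-U_i(0)\}$. Lemma 1(b) gives

$$\Big|\sum_iEZ_i(a,v)+a^Tv\Big|\le C\sum_i\|a\|_i\|v\|_i^2\le C\sqrt{\eta_n}\,r,$$

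$$\|Z_i(a,v)-Z_i(a',v')\|_{\psi_1}\le C(\|a-a'\|_i\|v\|_i+\|a'\|_i\|v-v'\|_i).$$

Let $\epsilon=|a-a'|+|v-v'|/\sqrt r$. As a vector in $i$, the last bounds have Euclidean norm at most $C\epsilon\sqrt{\eta_nr}$ and maximum at most $C\epsilon\eta_n\sqrt r$. By (F2) and chaining in dimension $2k$,

$$\sup_{a,v}\Big|\sum_i(Z_i-EZ_i)\Big|=O_p\big(\sqrt{\eta_nrk}+\eta_n\sqrt r\,k\big)=o_p(1).$$

Thus $U(\tilde v)=U(0)-\tilde v+o_p(1)$ in Euclidean norm.

A direction with standardized coordinates $(b',B',u')$ at $\theta_0$ has coordinates $(Mb',\operatorname{diag}(e^{-u_j/2})B'M^{-1},u')$ at $\theta_0+v$. Hence the information at $\tilde\theta$ is $I+O(\sqrt{\eta_nr})$ in operator norm. Since $|U(0)|=O_p(\sqrt k)$, the scoring step gives

$$\check\theta-\theta_0=U(0)+O_p(\sqrt{\eta_n}\,r)+o_p(1)=U(0)+o_p(1).$$

Finally, $\sum_iE|a_n^TU_i(0)|^3\le C\sqrt{\eta_n}\to0$, and Lyapunov's theorem applies. ∎

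***Proof of Theorem 5*** We show that, with probability at least $1-1/n$,

$$\sum_i\{\ell_i(\theta)-\ell_i(\theta_0)\}\le-\tfrac14H^2(\theta_0,\theta)+CD(m+\nu) \tag{13}$$

on every coordinate subspace $V\supset\Theta_{S_0}$ of dimension $D\le2\bar k$. Taking $V=\Theta_{S_0\cup\operatorname{supp}\theta}$, for which $D\le k+|\theta|_0$, then proves the theorem.

*Step 1: an exponential inequality.* Consider a class of tuples $(f_i)$, where $f_i$ is a function of $\varepsilon_i$ with values in $[-2,\nu]$. Suppose that on any $N$ data points, each attached to a subject, the class takes at most $(Ne^\nu)^{CD}$ value vectors. We claim that, with probability at least $1-2e^{-4D\nu}$, all its members satisfy

$$\sum_if_i\le\sum_i(Ee^{f_i}-1)+C'D\nu. \tag{14}$$

We use a large ghost sample, as in Devroye [8]. Draw $\lceil e^{C''\nu}\rceil$ copies for each subject, and generate $\varepsilon_i$ by choosing one of them uniformly. Recall that $n,D\le e^\nu$. By (F4), except with probability $e^{-4D\nu}$, the average of $e^{f_i}$ over the copies is at most $Ee^{f_i}+1/n$ for all $i$ and all members. Given the copies, there are at most $e^{CD\nu}$ value vectors. For each of them, the conditional mean of $\exp\sum_if_i$ is the product of these averages. Markov's inequality and a union bound give (14).

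We apply (14) to four classes, whose cardinality condition follows from (F3). There are at most $e^{D\nu}$ subspaces of dimension $D$, so the total failure probability is below $1/(2n)$. Except with further probability $1/(2n)$, we have $\max_i|\varepsilon_i|^2\le C(m+\nu)$.

Write $G_i=G_i(\lambda-\lambda_0)$, and note that $2G_i\le|u_i|_1\le2G_i+2m$.

*Step 2: very large log-variance errors.* Let $\alpha=e^{-2\nu}$. Given the earlier components of $\varepsilon_i$, each $a_{ij}$ is normal with variance one. Hence $\Pr(\min_j|a_{ij}|<\alpha)\le m\alpha$. Apply (14) to $\nu$ times the indicator of this event. For every $v\in V$, the event then occurs for at most $CD\le K$ subjects.

For all other subjects, $u_{ij}+e^{-u_{ij}}a_{ij}^2\ge|u_{ij}|-2/\alpha^2$. For the exceptional ones this expression is at least $-|u_{ij}|$. By (6) and (7), the left side of (13) is at most $e^{C\nu}-\frac12\sum_iG_i$. Since $H^2\le n$, this proves (13) whenever $\max_{ij}|u_{ij}|>e^{C_2\nu}$, for a large constant $C_2$.

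*Step 3: the remaining parameters.* By a volume argument there is a fixed set of at most $e^{CD\nu}$ vectors $\bar u$ such that each remaining $u$ satisfies $0\le\bar u_{ij}-u_{ij}\le1/(nm)$ for one of them. Let bars denote quantities computed at $(b_i,B_i,\bar u_i)$. Then

$$\ell_{w_i}\le\bar\ell_i+1/n,\qquad|\bar G_i-G_i|\le1/n,\qquad H_i^2\le2\bar H_i^2+1/n .$$

For fixed $\bar u$, the function $\bar\ell_i$ is a polynomial of degree at most four in $v$. Decompose it as

$$\bar\ell_i=[\bar\ell_i]+(\bar\ell_i-2\nu)_+-(-\bar\ell_i-4)_+,$$

where $[\cdot]$ denotes clipping to $[-4,2\nu]$. Let $G^*$ be the largest sum of at most $K$ of the $\bar G_i$. We treat the three terms in turn.

First, $\max(x,e^{-2})\le(1+x)^2/4$ for $x\ge0$, so $Ee^{[\bar\ell_i]/2}\le1-\bar H_i^2/2$. Apply (14) to $[\bar\ell_i]/2$, rounded down to a multiple of $1/n$. This gives

$$\sum_i[\bar\ell_i]\le-\bar H^2+CD\nu .$$

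Second, $\Pr(\bar\ell_i>2\nu)\le e^{-2\nu}$. Applying (14) to $\nu1\{\bar\ell_i>2\nu\}$ shows that at most $CD$ subjects exceed $2\nu$. Since $2\bar\ell_i\le|\varepsilon_i|^2+|\bar u_i|_1$,

$$\sum_i(\bar\ell_i-2\nu)_+\le G^*+CD(m+\nu).$$

Third, integrating one coordinate at a time gives $Ee^{\bar\ell_i/2}\le e^{-\bar G_i/2}$. Hence $\Pr(\bar\ell_i\ge-\bar G_i/2)\le e^{-\bar G_i/4}$. Apply (14) to $1\{\bar G_i\ge x,\ \bar\ell_i\ge-\bar G_i/2\}$ for $x\ge16$; for each $\bar u$ only $n$ values of $x$ matter. Among the $N(x)$ subjects with $\bar G_i\ge x$, at least $\{N(x)-K\}_+/2$ then have $\bar\ell_i<-\bar G_i/2$. For these subjects $-\bar\ell_i-4\ge\bar G_i/4$. Integrating the count at level $\max(x,16)$ over $x>0$ yields

$$\sum_i(-\bar\ell_i-4)_+\ge\tfrac18\Big(\sum_{\bar G_i\ge16}\bar G_i-G^*\Big).$$

When $\bar G_i<16$, we have $\bar H_i^2\ge1-e^{-\bar G_i/2}\ge\bar G_i/17$. Combining the three bounds,

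$$\sum_i\bar\ell_i\le-\tfrac12\bar H^2-\tfrac1{34}\sum_i\bar G_i+\tfrac98G^*+CD(m+\nu).$$

By (6), the two middle terms sum to at most a constant. Removing the bars proves (13). ∎
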